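# A Finite List of Embeddings Solves Single-Path Robust Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In robust network design, capacity must be reserved for a whole universe of traffic matrices. Bosman and Olver solved two cases of the capped hose model by optimally embedding auxiliary graphs into the network, and speculated that such algorithms have a wider role. We ask which universes can be solved exactly by embedding graphs from a finite list that does not depend on the network.

For single-path oblivious routing in undirected networks, we show that all of them can. If $m$ pairs of terminals communicate, then some optimal solution is an embedding of a graph of treewidth $O(m\log m)$ whose size is bounded by a (very large) function of $m$ alone. In particular, the capped hose problem with arbitrary marginals and caps is polynomially solvable for every fixed number of terminals. The treewidth bound is asymptotically tight for general universes. Under the Exponential Time Hypothesis, the exponent of our running time is optimal up to a factor $O(\log^2 m)$, even for the masked VPN problem.

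**Keywords and phrases** robust network design, capped hose model, embedding algorithms, treewidth

## 1 Introduction

Robust network design (RND) [1] models the task of reserving bandwidth before the traffic is known. We are given an undirected network $G=(V,E)$ with $n$ nodes and per-unit edge costs, a set $W\subseteq V$ of $k$ terminals, and a *universe* $\mathcal U$ of demand matrices. Throughout this paper, routing is single-path and oblivious: each pair of terminals is assigned one path in advance. Every edge then receives enough capacity for its worst matrix in $\mathcal U$, and the total cost is to be minimized.

In the *hose model* [6, 8], the only constraint is a bound on the total traffic at each terminal. The *capped hose model* of Fréchette et al. [9] adds a bound for each pair. Bosman and Olver [2] singled out the *masked VPN problem*, where $\mathcal U$ consists of the fractional matchings of a *mask* graph $H$ on $W$.

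The main exact algorithms for these models share a form. One writes down a capacitated graph on the terminals and some additional vertices, called *hubs*. One then places the hubs in $G$ as cheaply as possible, realizing edges by shortest paths. A star suffices for the symmetric hose model, by the theorem of Goyal, Olver and Shepherd [10]. Bosman and Olver show that a cycle of hubs with pendant terminals suffices when $H$ is a cycle, and that a finite list of trees suffices when $H$ is a tree. They close by suggesting that embedding algorithms have a deeper role.

In each of these results, the list of graphs is fixed before the network is seen. This leads to our question: *which universes admit such a finite list?*

Optimal paths could conceivably meet and separate more and more often as the network grows. The usual remedy is to move one of two paths that meet twice onto the other, but this can increase the cost even for a mask. A path may travel for free alongside pairs that share a terminal with it, and pay full price on the other route. Already for cycles, the proof in [2] has to change all paths at once.

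We show that every universe admits a finite list. Moreover, the list depends only on which pairs communicate, meaning that they have positive demand in some matrix. We call an auxiliary graph with a prescribed path for each communicating pair a *blueprint* (Definition 4).

▶ **Theorem 1.** *There is a computable function $N$ with the following property. For every undirected network and every bounded universe with $m\ge2$ communicating pairs, some optimal single-path oblivious solution is an embedding of a blueprint with at most $N(m)$ hubs and treewidth $O(m\log m)$.*

The bound does not depend on the magnitudes of the demands. Our $N(m)$ is a tower of height $O(m)$, so the result is far from practical. However, only the treewidth enters the exponent of the running time.

▶ **Theorem 2.** *Suppose that the worst-case total demand of each set of communicating pairs is given. Then single-path oblivious RND in undirected networks can be solved with $\gamma(m)\,n^{O(m\log m)}$ arithmetic operations, for a computable function $\gamma$. In particular, the capped hose problem is polynomially solvable for every fixed number of terminals.*

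To our knowledge, polynomial solvability was not known even for a general fixed mask. For Steiner tree, which is the case of a star mask, the algorithm of Dreyfus and Wagner [5] has an exponent independent of $k$. This is unlikely to extend to other masks.

▶ **Theorem 3.** *Unless the Exponential Time Hypothesis (ETH) fails, the masked VPN problem has no algorithm with running time $\gamma(m)\,n^{o(m/\log m)}$ for any computable $\gamma$. This holds even for bipartite masks of maximum degree three.*

Embeddings of trees have been used in RND for approximation and as a heuristic [16, 15, 9]. Bounding the treewidth of an optimal solution and then applying dynamic programming is an established strategy; see Feldmann and Marx [7] for directed Steiner networks. Hamm, Jansen and Motiei [11] recently applied it to cables that share trenches. They obtain a quadratic bound on the number of branch points from the two-path exchange mentioned above, which is valid for their costs.

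Two results on multicommodity flow are close in spirit to Theorem 1. Seymour [17] proved that contraction-minimal infeasible instances with integer data have size bounded in terms of the total demand. Krauthgamer and Mosenzon [12] showed that no bound in terms of the number of commodities exists there, and that exact flow sparsifiers for six terminals need unbounded size. In our setting the number of commodities does suffice.

## 2 Problem definition and preliminaries

Let $G$ be connected, with costs $c:E\to\mathbb R_+$ and shortest path distance $\mathrm{sp}$. Identify the communicating pairs with $[m]=\{1,\dots,m\}$. We discard terminals that belong to no such pair, so $k\le 2m$. For $S\subseteq[m]$ let
$$f(S)=\sup_{D\in\mathcal U}\sum_{p\in S}D_p .$$
A solution consists of a path $P_p$ for each pair $p$, which we may take to be simple. It costs $\sum_{e\in E}c(e)f(\{p:e\in P_p\})$, and $\mathrm{OPT}$ denotes the minimum cost.

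Our upper bounds use only that $f$ is monotone, subadditive, zero on $\emptyset$ and positive on singletons. Put $\lambda_p=f(\{p\})$, and number the pairs so that
$$\lambda_1\ge\dots\ge\lambda_m>\lambda_{m+1}:=0 .$$

▶ **Definition 4.** A *blueprint* is a multigraph $X$ with $W\subseteq V(X)$ that is the union of specified simple paths $Q_1,\dots,Q_m$, where $Q_p$ joins the two terminals of $p$. Its nonterminal vertices are *hubs*. An edge $e$ has *label* $S_e=\{p:e\in Q_p\}$ and capacity $f(S_e)$. An *embedding* is a map $\phi:V(X)\to V$ fixing the terminals. Its cost is
$$\sum_{e=uv\in E(X)}f(S_e)\,\mathrm{sp}(\phi(u),\phi(v)).$$

Replacing blueprint edges by shortest paths turns an embedding into a solution. By monotonicity and subadditivity, this does not increase the cost. Conversely, the union of the paths of a solution is a blueprint, and its identity embedding costs no more than the solution. So $\mathrm{OPT}$ is the minimum cost of an embedded blueprint.

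Until the proof of Theorem 1 in Section 4, we assume $c>0$. **Fix an embedded blueprint $(X,\phi)$ of cost $\mathrm{OPT}$ with as few hubs as possible.** Give each edge $e=uv$ of $X$ the length $\ell_e=\mathrm{sp}(\phi(u),\phi(v))$, and let $d$ be the resulting distance in $X$. Then $d(u,v)\ge \mathrm{sp}(\phi(u),\phi(v))$, with equality for adjacent vertices.

A *competitor* is a multigraph on $V(X)$, with loops allowed, whose edges carry labels $S'_e\subseteq[m]$. We require that, for each $p$, the edges whose label contains $p$ connect the terminals of $p$. Its cost is $\sum_{e=uv}f(S'_e)d(u,v)$. Thus $X$ itself is a competitor of cost $\mathrm{OPT}$.

▶ **Observation 5.** *Every competitor costs at least $\mathrm{OPT}$, and strictly more if some hub is isolated in it.*

**Proof.** Choose a path for each pair among the edges whose label contains it. The union of these paths is a blueprint, which $\phi$ embeds at no greater cost. If a hub was isolated, this blueprint has fewer hubs than $X$. ◀

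It follows that all lengths $\ell_e$ are positive. Indeed, an edge of length zero would have a hub as one end, and we could isolate that hub for free by moving its edges to the other end.

We write $B(x,r)=\{v\in V(X):d(x,v)\le r\}$, and $\delta(Z)$ for the set of edges of $X$ with exactly one end in $Z$. An edge *meets* $Z$ if at least one end lies in $Z$, and is *inside* $Z$ if both ends do.

## 3 The number of hubs

### 3.1 Overview

We first show that a ball of radius $r$ contains only $O(mr)$ length of $X$, however unequal the demands are. Consequently, a very large $X$ has a long sequence of nested cuts that have few edges and are crossed by the paths in the same pattern.

We would like to delete everything between two of these cuts and join corresponding edges directly. If both are minimum cuts, the deleted part costs at least as much as an optimal transportation plan between them. Unfortunately, that plan may send capacity to the wrong edges. We therefore find many consecutive steps with the same plan and follow its cycles until all capacity is back in its original position. This makes the deletion affordable.

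The remaining difficulty is that a minimum cut might have very many edges of very small capacity. We overcome it by applying the same argument to the pairs $1,\dots,j$, for $j=1,\dots,m$ in turn.

### 3.2 Sparse balls

▶ **Lemma 6.** *For every vertex $x$ and every $r>0$,*
$$\sum_{e\text{ meets }B(x,r)}\min(\ell_e,r)\le 4mr .$$

**Proof.** Let $B=B(x,r)$. If $Q_p$ visits $B$, its *core* is the subpath between its first and last vertices in $B$. At most two edges of $Q_p$ outside the core meet $B$; call them *exceptional*. Over all pairs, exceptional edges contribute at most $2mr$ to the sum. Let $L_i$ be the total length of the remaining edges that meet $B$ and have $\min S_e=i$.

Fix $j$. For each $p\ge j$ that has a core, remove $p$ from the labels on that core, and join the ends of the core by a new edge labelled $\{p\}$. The new edge costs at most $2r\lambda_p$. For $i\ge j$, each edge counted in $L_i$ loses its entire label, which saves at least $\lambda_i\ell_e$. Observation 5 gives
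$$\sum_{i\ge j}\lambda_i(L_i-2r)\le0 .$$
Multiply this by $1/\lambda_j-1/\lambda_{j-1}\ge0$, reading $1/\lambda_0$ as $0$, and sum over $j$. We obtain $\sum_iL_i\le2mr$. ◀

▶ **Corollary 7.** *Let $x$ be a vertex and $0<s\le r$.*

1. *Some $t\in[r,2r]$ satisfies $|\delta(B(x,t))|\le8m$.*
2. *$B(x,r)$ can be covered by at most $16mr/s$ balls of radius $s$.*

**Proof.** An edge belongs to $\delta(B(x,t))$ for a set of $t\in[r,2r]$ of measure at most $\min(\ell_e,r)$, and only if it meets $B(x,2r)$. Part 1 follows by averaging, using Lemma 6 with radius $2r$.

For part 2, take a maximal set $A\subseteq B(x,r)$ with pairwise distances greater than $s$. The balls of radius $s$ around $A$ cover $B(x,r)$, and we may assume $|A|\ge2$. Viewing edges as segments, follow a shortest path from each point of $A$ towards another for length $s/2$. These pieces are disjoint and use only edges meeting $B(x,2r)$. They cover at most $\min(\ell_e,s)$ of each edge, since they stay within $s/2$ of its ends. Hence $|A|s/2\le8mr$. ◀

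### 3.3 A homogeneous window

Orient each path $Q_p$. For $Z\subseteq V(X)$ and $0\le j\le m$, define
$$w_j(Z)=\sum_{e\in\delta(Z)}f(S_e\cap[j]),\qquad \mathrm{cost}_j(Z)=\sum_{e\text{ inside }Z}f(S_e\cap[j])\,\ell_e .$$
Call $Z$ *thin* if $|\delta(Z)|\le16m$.

▶ **Definition 8.** Let $1\le j\le m$. Traverse $Q_1,\dots,Q_j$, and number the edges of $\delta(Z)$ that they use as $e_1,\dots,e_h$, in order of first appearance. The *$j$-type* of $Z$ records, for each $p\le j$, the sequence of numbers seen along $Q_p$. Its *size* is $h$.

The $j$-type determines each set $S_{e_a}\cap[j]$, and hence $w_j(Z)$. There are at most $\tau(h):=(h+1)^{hm}$ different $j$-types of size at most $h$.

We now fix constants that depend only on $m$. Let $C_0=16m^2$, and for $1\le j\le m$ let
$$K_j=C_0+\dots+C_{j-1},\qquad C_j=16^{\tau(K_j)+1}m+16m^2 .$$
Further, let
$$K=K_m,\qquad g=K!,\qquad L=\tau(K)\,g^{2^{K^2}}+1,\qquad T=2L^{m\tau(K)+1},$$
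$$T'=7(2m+1)T,\qquad N(m)=2m(128m)^{T'} .$$
**For the rest of Section 3, suppose that $X$ has more than $N(m)$ hubs.** We will derive a contradiction.

▶ **Lemma 9.** *There are a vertex $x$ and radii $0<r_1<\dots<r_T$ such that each $r_i$ is the distance from $x$ to some vertex, $r_{i+1}\ge100r_i$ for $i<T$, and no terminal has distance from $x$ in $[r_1,r_T]$.*

**Proof.** As $X$ has at most $m$ components, the vertex set $A_0$ of one of them has size at least $2(128m)^{T'}$. Given $A_i$ of diameter $\Delta_i>0$, Corollary 7 covers it by $128m$ balls of radius $\Delta_i/8$. Let $A_{i+1}$ be its largest intersection with one of these balls. Then $\Delta_{i+1}\le\Delta_i/4$, and $|A_i|\ge2$ for all $i\le T'$.

Take $x\in A_{T'}$. Each $A_i$ has a vertex whose distance from $x$ lies in $[\Delta_i/2,\Delta_i]$, and these distances fall by a factor of at least two at each step. Keep every seventh distance, and form $2m+1$ consecutive runs of $T$ distances each. The runs span disjoint intervals, so one of these intervals avoids the distances to all terminals. ◀

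From now on we work in the component of $x$. Write $\rho(v)=d(x,v)$, $B(r)=B(x,r)$ and $R(Z)=\max_{v\in Z}\rho(v)$. The *window* of an index interval $[a,b]\subseteq[T]$ is the family
$$\{Z:B(r_a)\subseteq Z\subseteq B(r_b)\}.$$
We call $r_a$ its *inner radius*. Any set lying between two members of a window is also a member.

▶ **Lemma 10.** *There are a window $\mathcal Z$ and windows $\mathcal Z_1,\dots,\mathcal Z_L\subseteq\mathcal Z$ with the following properties.*

- **(i)** *All members of $\mathcal Z$ contain the same terminals, and some member is thin.*
- **(ii)** *Let $s<s'$, $Z\in\mathcal Z_s$ and $Z'\in\mathcal Z_{s'}$, and let $r$ be the inner radius of $\mathcal Z_{s'}$. Then $Z\subsetneq Z'$ and $100R(Z)\le r\le R(Z')$.*
- **(iii)** *For each $j$, every $j$-type of size at most $K$ that occurs in $\mathcal Z$ occurs in every $\mathcal Z_s$.*

**Proof.** The *profile* of an index interval is the set of all pairs $(j,\sigma)$ such that $\sigma$ is a $j$-type of size at most $K$ occurring in its window. Split $[T]$ into $L$ equal consecutive blocks. If some block has a strictly smaller profile than the whole interval, pass to that block and repeat.

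A profile has at most $m\tau(K)$ elements, so we stop at an interval whose $L$ blocks have at least two indices each. Take the windows of this interval and of its blocks. They satisfy (iii). Properties (i) and (ii) follow from Lemma 9 and Corollary 7(1). ◀

### 3.4 Splicing and rotation

Fix $j\in[m]$. Call $(Z,Z')$ a *matched pair* if $Z\in\mathcal Z_s$ and $Z'\in\mathcal Z_{s'}$ with $s<s'$, and the two sets have the same $j$-type.

For such a pair, let $e_1,\dots,e_h$ and $e'_1,\dots,e'_h$ be the numbered cut edges. Let $u_a$ be the end of $e_a$ in $Z$, and $u'_a$ the end of $e'_a$ in $Z'$. Put $\mu_a=f(S_{e_a}\cap[j])$. Let $\Pi$ be the polytope of nonnegative $h\times h$ matrices whose row sums and column sums are both given by $\mu$. Define
$$\mathrm{dir}(Z,Z')=\sum_a\mu_a\,d(u_a,u'_a),\qquad \mathrm{tr}(Z,Z')=\min_{\pi\in\Pi}\sum_{a,b}\pi_{ab}\,d(u_a,u'_b).$$
These are the cost of joining corresponding edges directly and the optimal transportation cost. Both are zero if $h=0$. The *excess* of the pair is
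$$\mathrm{exc}(Z,Z')=\mathrm{cost}_j(Z')-\mathrm{cost}_j(Z)-\mathrm{tr}(Z,Z').$$

▶ **Lemma 11** (Splicing Lemma). *Every matched pair satisfies*
$$\mathrm{cost}_j(Z')-\mathrm{cost}_j(Z)\le\mathrm{dir}(Z,Z')+2m\lambda_{j+1}R(Z'),$$
*and the inequality is strict if $j=m$.*

**Proof.** Modify $X$ as follows.

- Delete the edges that are inside $Z'$ but not inside $Z$.
- Intersect the labels of the edges inside $Z$ with $[j]$.
- For each $a$, add an edge $u_au'_a$ labelled $S_{e_a}\cap[j]$.
- For each $p>j$ such that $Q_p$ visits $Z'$, join its first and last vertices in $Z'$ by an edge labelled $\{p\}$.

Each pair $p>j$ is still connected. Now let $p\le j$. The sets $Z$ and $Z'$ contain the same terminals, and $Q_p$ crosses their cuts in the same sequence of numbers. So the maximal subpaths of $Q_p$ inside $Z'$ correspond, in order, to those inside $Z$. If one runs from $u'_a$ to $u'_b$, its counterpart runs from $u_a$ to $u_b$. At an end of $Q_p$, the same terminal takes the place of both corresponding vertices. Substituting the counterparts and using the new edges gives a walk for $p$.

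We therefore have a competitor. Its cost is at most
$$\mathrm{OPT}-\mathrm{cost}_j(Z')+\mathrm{cost}_j(Z)+\mathrm{dir}(Z,Z')+2m\lambda_{j+1}R(Z'),$$
and the inequality follows from Observation 5.

If $j=m$, the edges $e'_a$ and $u_au'_a$ have the same label. Replace them by a single edge from $u_a$ to the outer end of $e'_a$, at no extra cost. This isolates $Z'\setminus Z$, which is a nonempty set of hubs, so the inequality is strict. ◀

▶ **Lemma 12** (Rotation Lemma). *For each $s\in[L]$, let $Z_s\in\mathcal Z_s$ have a $j$-type of size at most $K$. Then there is a subsequence $Z^0\subset\dots\subset Z^g$ of sets with a common $j$-type such that*
$$\sum_{l=1}^g\mathrm{exc}(Z^{l-1},Z^l)\le2m\lambda_{j+1}R(Z^g),$$
*and the inequality is strict if $j=m$.*

**Proof.** By the choice of $L$, more than $g^{2^{K^2}}$ of the sets share a $j$-type. Keep only these. Colour each matched pair among them by a vertex of $\Pi$ that attains $\mathrm{tr}$. A vertex of $\Pi$ is determined by its support, so there are at most $2^{K^2}$ colours.

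We claim that there is a subsequence $Z^0,\dots,Z^g$ whose consecutive pairs all have the same colour $\pi$. This is the Erdős–Szekeres argument. For each set and each colour, record the largest number of steps of an increasing sequence in that colour ending at the set. Different sets have different records, so not all entries can lie in $\{0,\dots,g-1\}$.

Write $u^l_a$ for the end in $Z^l$ of its $a$-th cut edge. Since the row sums and column sums of $\pi$ agree, $\pi$ is a circulation on $[h]$. It is thus a nonnegative combination of simple directed cycles, including loops. Let $\sigma$ be the successor map of one such cycle. The length of the cycle divides $g=K!$, so each $a$ on it satisfies $\sigma^g(a)=a$. By the triangle inequality,
$$d(u^0_a,u^g_a)\le\sum_{l=1}^g d\big(u^{l-1}_{\sigma^{l-1}(a)},\,u^l_{\sigma^l(a)}\big).$$
Sum over the indices $a$ on the cycle, and then over the cycles with their coefficients. This gives
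$$\mathrm{dir}(Z^0,Z^g)\le\sum_{l=1}^g\sum_{a,b}\pi_{ab}\,d(u^{l-1}_a,u^l_b)=\sum_{l=1}^g\mathrm{tr}(Z^{l-1},Z^l).$$
The result now follows from Lemma 11 applied to $(Z^0,Z^g)$. ◀

In the other direction, the excess is bounded from below by the weights of intermediate cuts.

▶ **Lemma 13.** *For every matched pair there is a $1$-Lipschitz function $\psi$ on the component of $x$, with $|\psi-\rho|\le R(Z)$, such that the sets $Y_t=Z\cup\{v\in Z':\psi(v)\le t\}$ satisfy*
$$\mathrm{exc}(Z,Z')\ge\int_0^{2R(Z')}\big(w_j(Y_t)-w_j(Z)\big)\,dt .$$

**Proof.** If $h=0$, take $\psi=\rho$. Otherwise, LP duality gives vectors $\alpha,\beta$ with $\beta_b-\alpha_a\le d(u_a,u'_b)$ for all $a,b$, and $\mathrm{tr}(Z,Z')=\sum_a\mu_a(\beta_a-\alpha_a)$. Shift both vectors so that $\min_a\alpha_a=0$, and set
$$\psi(v)=\min_a\big(\alpha_a+d(u_a,v)\big).$$
Then $\psi(u_a)\le\alpha_a$ and $\psi(u'_a)\ge\beta_a$. So in both cases
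$$\mathrm{tr}(Z,Z')\le\sum_a\mu_a\big(\psi(u'_a)-\psi(u_a)\big).\tag{1}$$
The function $\psi$ is nonnegative and $1$-Lipschitz. Since $\rho(u_a)\le R(Z)$ for all $a$, we have $|\psi-\rho|\le R(Z)$. In particular, $\psi\le2R(Z')$ on $Z'$.

Let $\kappa(t)$ be the sum of $f(S_e\cap[j])$ over the edges $e=yz$ that are inside $Z'$, are not inside $Z$, and have $\psi(y)\le t<\psi(z)$. By the Lipschitz property,
$$\int\kappa(t)\,dt\le\mathrm{cost}_j(Z')-\mathrm{cost}_j(Z).\tag{2}$$

Consider an edge $yz$ with $y\in Y_t$ and $z\notin Y_t$. If $\psi(y)>t$, then $y\in Z$ and the edge lies in $\delta(Z)$. If $\psi(y)\le t$, then the edge either lies in $\delta(Z')$ or is counted in $\kappa(t)$. Therefore
$$w_j(Y_t)\le\kappa(t)+\sum_{a:\,\psi(u_a)>t}\mu_a+\sum_{a:\,\psi(u'_a)\le t}\mu_a .$$
Subtracting $w_j(Z)=\sum_a\mu_a$ and integrating, we get
$$\int_0^{2R(Z')}\big(w_j(Y_t)-w_j(Z)\big)\,dt\le\int\kappa(t)\,dt+\sum_a\mu_a\big(\psi(u_a)-\psi(u'_a)\big).$$
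By (1) and (2), the right-hand side is at most $\mathrm{exc}(Z,Z')$. ◀

### 3.5 From thin cuts to minimum cuts

Let $w^*$ be the minimum of $w_m(Z)$ over the thin sets $Z\in\mathcal Z$. For $j=m$, the next lemma says that no set in $\mathcal Z$, thin or not, has smaller weight.

▶ **Lemma 14.** *For $0\le j\le m$, every $Z\in\mathcal Z$ satisfies $w_j(Z)\ge w^*-C_j\lambda_{j+1}$.*

**Proof.** We use induction on $j$. Each edge has capacity at most $m\lambda_1$, so $w^*\le16m^2\lambda_1$. This is the case $j=0$.

Let $j\ge1$, $\lambda=\lambda_{j+1}$ and $\theta=\min_{Z\in\mathcal Z}w_j(Z)$. Suppose that $\theta<w^*-C_j\lambda$.

*Cuts of small weight have small types.* Let $Z\in\mathcal Z$ satisfy $w_j(Z)\le w^*$. For $i\le j$, let $n_i$ be the number of edges $e\in\delta(Z)$ with $\min S_e=i$. By monotonicity and induction,
$$n_i\lambda_i\le w_i(Z)-w_{i-1}(Z)\le C_{i-1}\lambda_i .$$
So the $j$-type of $Z$ has size at most $K_j$. In particular, $w_j$ takes at most $\tau(K_j)$ values in $[\theta,w^*]$ on $\mathcal Z$.

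*A gap in the weights.* Put $\varepsilon_0=0$ and $\varepsilon_{i+1}=8(\varepsilon_i+m\lambda)$, so that $\varepsilon_i\le16^im\lambda$. The intervals $(\theta+\varepsilon_i,\theta+\varepsilon_{i+1}]$ for $0\le i\le\tau(K_j)$ are disjoint. By the choice of $C_j$, their endpoints are less than $w^*-16m^2\lambda$. Hence one of them contains no value of $w_j$ on $\mathcal Z$. (If $\lambda=0$, they are all empty.) Let $\varepsilon$ be the corresponding $\varepsilon_i$.

Call $Z\in\mathcal Z$ *cheap* if $w_j(Z)\le\theta+\varepsilon$. Then
$$w_j(Z)>\theta+8(\varepsilon+m\lambda)\quad\text{for every }Z\in\mathcal Z\text{ that is not cheap.}\tag{3}$$
No thin set $Z\in\mathcal Z$ is cheap, because it has $w_j(Z)\ge w_m(Z)-16m^2\lambda\ge w^*-16m^2\lambda$.

*Choosing the cuts.* A set of weight $\theta$ has a $j$-type of size at most $K$. By Lemma 10(iii), every $\mathcal Z_s$ therefore contains a cheap set. Choose a cheap $Z_s\in\mathcal Z_s$ with $R(Z_s)$ as small as possible. Let $Z^0,\dots,Z^g$ be the subsequence given by Lemma 12, and apply Lemma 13 to each consecutive pair. All the sets $Y_t$ lie in $\mathcal Z$, so every integrand is at least $-\varepsilon$.

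*The last pair has large excess.* Let $Y_t$ and $\psi$ now refer to $(Z^{g-1},Z^g)$. Put $\eta=R(Z^{g-1})$ and $R=R(Z^g)$. Let $r$ be the inner radius of the window $\mathcal Z_s$ containing $Z^g$, so that $100\eta\le r\le R$. We consider two ranges of $t$.

- Suppose $r+\eta\le t<R-\eta$. Then $B(r)\subseteq Y_t\subseteq Z^g$, so $Y_t\in\mathcal Z_s$. Also $R(Y_t)\le t+\eta<R$. By the choice of $Z^g$, the set $Y_t$ is not cheap.
- Suppose $2\eta\le t\le r-\eta$. Then $Y_t=\{v:\psi(v)\le t\}\subseteq B(r)$. An edge lies in $\delta(Y_t)$ for a set of such $t$ of measure at most $\min(\ell_e,r)$, and only if it meets $B(r)$. By Lemma 6, the integral of $|\delta(Y_t)|$ over this range is at most $4mr$. So outside a set of $t$ of measure at most $r/4$, the set $Y_t$ is thin and hence not cheap.

Altogether, the $t$ for which $Y_t$ is not cheap have measure at least
$$(R-r-2\eta)+(r-3\eta-r/4)\ge R/2 .$$
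Lemma 10(ii) gives $\sum_lR(Z^l)\le2R$. Using (3), we conclude that
$$\sum_{l=1}^g\mathrm{exc}(Z^{l-1},Z^l)>\frac R2\cdot8(\varepsilon+m\lambda)-2\varepsilon\sum_{l=1}^gR(Z^l)\ge4m\lambda R .$$
This contradicts Lemma 12. ◀

To finish, take a thin set in $\mathcal Z$ with $w_m=w^*$. Its $m$-type has size at most $16m\le K$, and so occurs in every $\mathcal Z_s$. Choose a set of this type from each window, and apply Lemma 12 with $j=m$. It yields matched pairs whose total excess is negative. But by Lemmas 13 and 14, each of these excesses is nonnegative.

This contradiction shows that **$X$ has at most $N(m)$ hubs.**

## 4 Treewidth and the algorithm

We combine Lemma 6 with the random partition of Calinescu, Karloff and Rabani [3].

▶ **Lemma 15.** *$X$ has treewidth $O(m\log m)$.*

**Proof.** We work in one component. By the standard connection between treewidth and balanced separators [4, Chapter 7], it suffices to prove the following. For every vertex set $A$ with $|A|\ge2$, one can delete $O(m\log m)$ edges so that each remaining component contains at most half of $A$. Deleting one end of each such edge then gives a vertex separator.

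Let $r$ be the smallest radius for which some ball $B(x,r)$ contains more than half of $A$. Then $r>0$. Take $t\in[r,2r]$ as in Corollary 7(1), and delete $\delta(B(x,t))$. Less than half of $A$ lies outside this ball.

By Corollary 7(2), at most $64m$ balls of radius $r/2$ cover $B(x,2r)$. Order their centres uniformly at random, and independently choose $s\in[r/2,r)$ uniformly. Assign each vertex of $B(x,t)$ to the first centre within distance $s$. Delete the edges whose ends are assigned to different centres. Since $s<r$, each class contains at most half of $A$.

Consider an edge $e=uv$ inside $B(x,t)$, and rank the centres by their distance to $\{u,v\}$. If $e$ is deleted, then the first centre in the random order to reach $u$ or $v$ reaches only one of them. For this to be the centre of rank $i$, the value $s$ must lie in an interval of length at most $\ell_e$, and the centre must precede all centres of smaller rank. This has probability at most
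$$\frac1i\min\Big(1,\frac{2\ell_e}{r}\Big)\le\frac{2\min(\ell_e,2r)}{ir}.$$
By Lemma 6 with radius $2r$, the expected number of edges deleted in this step is at most $16m\sum_{i\le64m}1/i=O(m\log m)$. ◀

**Proof of Theorem 1.** For $c>0$, combine Section 3 with Lemma 15. In general, add $\zeta>0$ to every cost and let $\zeta\to0$. A blueprint is a union of $m$ simple paths, so only finitely many embedded blueprints satisfy the two bounds, up to renaming hubs and edges. One of them is optimal for arbitrarily small $\zeta$. By continuity it is optimal for $\zeta=0$. ◀

**Proof of Theorem 2.** Enumerate the blueprints satisfying the bounds of Theorem 1, together with optimal tree decompositions. The time for this depends only on $m$.

The cost of an embedding is a sum of terms that each depend on the images of two adjacent vertices. Dynamic programming over a tree decomposition, with a table entry for each map from a bag to $V$, therefore finds a cheapest embedding with $n^{O(m\log m)}$ operations per bag. We return the best embedding over all blueprints.

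In the capped hose model, each of the $2^m$ values of $f$ is the optimum of a linear program, and $m\le\binom k2$. ◀

## 5 Lower bounds

In *partitioned subgraph isomorphism*, we are given a pattern graph $F$ and a host graph whose vertices are partitioned into classes $V_a$, $a\in V(F)$. The task is to choose $v_a\in V_a$ so that $v_av_b$ is a host edge for every $ab\in E(F)$. Marx [14] proved the following under ETH. For every recursively enumerable class of patterns of unbounded treewidth, there is no algorithm with running time $\gamma(F)\,n^{o(\mathrm{tw}(F)/\log \mathrm{tw}(F))}$, where $n$ is the size of the host.

**Proof of Theorem 3.** As patterns we take cubic expanders with every edge subdivided once. These have $\mathrm{tw}(F)=\Theta(|E(F)|)$. Let the mask $H$ be $F$ with every edge subdivided once more. Then $H$ is bipartite, with maximum degree three, girth at least $12$, and $m=\Theta(\mathrm{tw}(F))$ edges.

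Each terminal $i\in V(H)$ gets a set of *ports*. For $a\in V(F)$ these are the vertices of $V_a$. For the vertex subdividing $ab$, they are the host edges between $V_a$ and $V_b$. We may assume that all these sets are nonempty. The nodes of $G$ are the terminals and the ports. Join each terminal to its ports by edges of cost $m+1$, and join each port $uv$ to the ports $u$ and $v$ by edges of cost $1$. A unit edge between ports of $i$ and $j$ is said to lie *over* $ij\in E(H)$.

We claim that the instance has a solution if and only if $\mathrm{OPT}\le k(m+1)+m$. Given a solution, let $v_i$ be the corresponding port of each terminal $i$, and route $ij$ along $i,v_i,v_j,j$. Every used edge needs capacity one, so the budget is met.

Conversely, consider a routing within the budget. Every used edge needs capacity at least one, and $k+1$ expensive edges would exceed the budget. So exactly one edge $iv_i$ is used at each terminal $i$. The path for $ij$ then runs from $v_i$ to $v_j$ along unit edges, and the unit edges cost at most $m$ in total.

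For a pair $p$, let $\alpha_p$ count the edges of $P_p$ over $p$, and let $\beta_p$ count those over mask edges disjoint from $p$. To bound the capacity of a unit edge over $p'$, use the fractional matching with value $1$ on $p'$ and $1/3$ on every mask edge disjoint from $p'$. Summing over the unit edges gives
$$\sum_p(\alpha_p+\beta_p/3)\le m .$$
The unit edges of $P_p$ project to a walk in $H$ between the ends of $p$. If $\alpha_p=0$, the girth bound forces $\beta_p\ge9$. Thus every term of the sum is at least one, and we must have $\alpha_p=1$ and $\beta_p=0$ for all $p$.

So some edge is used over each of the $m$ mask edges, and by the budget exactly one is. The projection of $P_p$ therefore repeats no edge. It also stays within the tree formed by $p$ and the mask edges adjacent to $p$. Hence it is the single edge $p$. So $v_iv_j$ is an edge of $G$ for every $ij\in E(H)$, and the chosen ports form a solution. ◀

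Finally, the treewidth bound of Theorem 1 cannot be improved for general universes.

▶ **Proposition 16.** *There are RND instances with arbitrarily large $m$ in which every blueprint with an embedding of cost $\mathrm{OPT}$ has treewidth $\Omega(m\log m)$.*

**Proof.** Let $G$ be a $6$-regular expander of girth $\Omega(\log n)$ [13], with unit costs. Consider the digraph of non-backtracking transitions between oriented edges of $G$. Its in-degrees equal its out-degrees, so its arcs decompose into cycles. These give closed non-backtracking walks in $G$ of total length $O(n)$, each at least as long as the girth.

Cut these walks into $O(n/\log n)$ overlapping pieces, each shorter than half the girth, so that every two-edge path of $G$ lies in some piece. Each piece is the unique shortest path between its ends. Let these pairs of ends be the communicating pairs, so that $n=\Omega(m\log m)$. Since the pieces cover $G$ and have length $O(\log n)$, $m$ grows with $n$.

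Put $M=|E|+1$. Let $\mathcal U$ consist of the demand vectors equal to $M+1$ on one communicating pair and to $M$ on all the others. Then $f(S)=M|S|+1$ for $S\neq\emptyset$. Routing along the pieces costs $M\Lambda+|E|$, where $\Lambda$ is the sum of the distances of the pairs.

Take an optimal embedded blueprint. Contract its edges of length zero, and subdivide the others so that each edge maps to an edge of $G$. Since $M>|E|$, every $Q_p$ must map onto its piece. Every edge of $G$ then has a preimage, and by the cost bound it has exactly one. Any two edges at a node $v$ are consecutive on some piece, so their preimages share the end that maps to $v$. The resulting graph therefore contains $G$, which has treewidth $\Omega(n)$. Neither contraction nor subdivision can raise the treewidth above the larger of two and its original value, so the blueprint also has treewidth $\Omega(n)$. ◀

## 6 Conclusion

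For single-path oblivious routing in undirected networks, every bounded universe is solved exactly by a finite list of embeddings. What distinguishes the hose model and the masks of [2] is how simple their lists are.

The true growth of $N(m)$ remains open. We know no superpolynomial lower bound, and a polynomial upper bound for the capped hose model would be particularly interesting. It also remains to close the gap between the exponents $m/\log m$ and $m\log m$. By Proposition 16, an improvement for general universes cannot come from a better treewidth bound alone.
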